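\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\psh}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\title{Finite Sample Bias of Template Estimation in the Quotient Space: A Square Root Law and the Role of the Size of the Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider template estimation by the Fréchet mean in the quotient of a Hilbert space by an isometric action. Devilliers, Allassonnière, Trouvé and Pennec proved that, with infinitely many observations at noise level $\sigma$, the bias is $\sigma K$ up to twice the norm of the template, for a constant $K\in[0,1]$. We study how far this extends to a sample of size $I$, where $K$ is replaced by a random variable $K_I$.
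In the first part, we show that $\E(K_I^2)\le K+(1-K)/I$, and that this bound cannot be improved over all isometric actions, even for Gaussian noise. Thus, for any given sample size, the bias can be close to $\sigma\sqrt K$ instead of $\sigma K$. In infinite dimension, $\E(K_I)$ can converge to $K$ arbitrarily slowly.
In the second part, we obtain the square root law, for fixed $K$ and accuracy, with a bounded noise and an abelian group of order $e^{O(I)}$ permuting $O(I)$ coordinates. We also prove a matching upper bound. For every fixed $A>1$, the supremum of $\E(K_I)-AK$ over groups of order at most $L$ and standardized noises with fourth moment at most $3$ has exact order $\min\{1,\sqrt{\log L/I}\}$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{General Introduction}

A usual way to estimate a template from deformed and noisy copies is to register the copies and to average them, that is, to minimize the empirical variance in a quotient space. This method is inconsistent~\cite{big,mio,dev1}. For isometric actions, Devilliers, Allassonnière, Trouvé and Pennec~\cite{dev2} quantified the inconsistency: when the whole distribution is known, the bias is equivalent to $\sigma K$ as the noise level $\sigma$ grows. In their conclusion they ask when this bias can be neglected with $I$ observations. They suggest that, if a central limit theorem were available, the sampling error would be about $\sigma/\sqrt I$, so that the condition would be $K\ll1/\sqrt I$.

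The known results on empirical Fréchet means do not settle this question. Dimension-free parametric rates hold in nonnegative curvature when the geodesics from the mean to the data can be extended far enough~\cite{leg}, which is not guaranteed for a large noise. Slower rates occur when the variance is flat at its minimum~\cite{elt}, and uniform estimation fails near distributions with several means~\cite{hun}. These two obstructions concern the position of the minimizer. Ours concerns the minimal value of the variance, which governs the bias. The certified computation of empirical means in quotient spaces is studied in~\cite{mix}.

The closest work on the minimal value comes from learning theory. An orbit can be seen as a bag of instances. Sabato and Tishby~\cite{sab} bound the sample complexity of margin learning from bags by a polylogarithm of their size, and give lower bounds on the VC-dimension. A data-dependent bound for maxima over a group is in~\cite{beh}. For general convex losses, uniform convergence fails in high dimension~\cite{sha}, and Feldman~\cite{fel} used codes to show that it can require a sample size linear in the dimension. In those lower bounds the bags or the losses are chosen freely. Here they must come from the orbits of a single group. We will see that this constraint limits the overfitting, and we determine by how much.

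\subsection{Settings and Notation}

We use the model of~\cite{dev2}. A group $G$ acts by linear isometries on a real separable Hilbert space $M\ne\{0\}$. We observe independent copies $Y_i=\Phi_i\cdot t_0+\sigma\epsilon_i$, $1\le i\le I$, of
\[
Y=\Phi\cdot t_0+\sigma\epsilon .
\]
Here $t_0$ is the template, $\Phi$ is a random element of $G$, and $\epsilon$ is an independent \emph{standardized} noise: $\E(\epsilon)=0$ and $\E(\|\epsilon\|^2)=1$. With $d_Q([a],[b])=\inf_g\|a-g\cdot b\|$, the variance and the empirical variance are
\[
F(m)=\E\, d_Q^2([m],[Y]),\qquad F_I(m)=\frac1I\sum_{i=1}^I d_Q^2([m],[Y_i]).
\]
The distance $d_Q$ from the template to a minimizer of $F$ is the \emph{consistency bias} $CB$. Its distance to a minimizer of $F_I$ is the \emph{empirical bias} $EB$.

We write $h(v,y)=\sup_{g\in G}\psh{v}{g\cdot y}$, which is called a max filter in~\cite{cah}. This function is sublinear and $G$-invariant in each variable, and it is $\|v\|$-Lipschitz in $y$. We set
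\[
K=\sup_{\|v\|=1}\E\,h(v,\epsilon),\qquad K_I=\sup_{\|v\|=1}\frac1I\sum_{i=1}^Ih(v,\epsilon_i).
\]
The main theorem of~\cite{dev2} for isometric actions is $|CB-\sigma K|\le2\|t_0\|$. The same proof gives $|EB-\sigma K_I|\le2\|t_0\|$ (Lemma~\ref{lem:bias}). So the problem is to compare $K_I$ with $K$.

\subsection{Questions and Contributions}

\emph{Questions}:
\begin{itemize}
\item Is $K_I$ always of order $K+1/\sqrt I$? If not, how large can it be?
\item How many observations are needed before $K$ describes the empirical bias?
\end{itemize}

\emph{Contribution}: We prove that
\[
K^2+\frac{1-K^2}{I}\ \le\ \E(K_I^2)\ \le\ K+\frac{1-K}{I}.
\]
The left side is the behavior suggested in~\cite{dev2}. The two inequalities are elementary; our main contribution is two constructions which come arbitrarily close to the right side. The first has a Gaussian noise and an infinite group. The second has a noise of norm one and a finite abelian group, and for fixed $K$ and accuracy both its dimension and $\log|G|$ are $O(I)$. It follows that the condition which guarantees $\E(K_I^2)=O(1/I)$ for all actions and noises is $K=O(1/I)$. The condition $K\ll1/\sqrt I$ is not sufficient.

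For finite groups and noises with a fourth moment, we then bound $\E(K_I)$ by $(1+\eta)K$ plus a multiple of $\sqrt{\log(2|G|)/I}$, with no other logarithmic factor. The second construction shows that this order is optimal.

Section~\ref{sec:gen} treats arbitrary isometric actions, and Section~\ref{sec:fin} treats finite groups.

\section{The Empirical Bias with an Arbitrary Isometric Action}
\label{sec:gen}

\subsection{Quantification of the Empirical Bias}

As $M$ is separable, the supremum defining $h$ can be taken over a fixed countable subset of $G$. Almost optimal registrations can therefore be chosen measurably. Exchanging two suprema gives
\begin{equation}
K=\sup_{g(\cdot)}\|\E(g(\epsilon)\cdot\epsilon)\|,\qquad
K_I=\sup_{g_1,\dots,g_I\in G}\Big\|\frac1I\sum_{i=1}^Ig_i\cdot\epsilon_i\Big\|,
\label{dual}
\end{equation}
where $g(\cdot)$ ranges over the measurable maps with countably many values in $G$. In particular $0\le K\le\E(K_I)\le1$.

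In infinite dimension a minimizer may not exist, so we state the argument of~\cite{dev2} for approximate minimizers.

\begin{Lemma}
\label{lem:bias}
If $\delta\ge0$ and $F_I(m)\le\inf F_I+\delta^2$, then
$|d_Q([t_0],[m])-\sigma K_I|\le2\|t_0\|+\delta$.
The same holds with $F$ and $K$.
\end{Lemma}

\begin{proof}
Let $\Lambda=\sup_{\|v\|=1}\frac1I\sum_ih(v,Y_i)\ge0$ and $c=\frac1I\sum_i\|Y_i\|^2$. From $F_I(m)=\|m\|^2-\frac2I\sum_ih(m,Y_i)+c$ we get
\[
\inf F_I=c-\Lambda^2,\qquad F_I(m)-\inf F_I\ge(\|m\|-\Lambda)^2.
\]
Moreover $|\Lambda-\sigma K_I|\le\|t_0\|$ and $\big|d_Q([t_0],[m])-\|m\|\big|\le\|t_0\|$. For $F$, replace the averages by expectations.
\end{proof}

\begin{Proposition}
\label{prop:bounds}
For every isometric action, every standardized noise and every $I\ge1$,
\begin{equation}
K^2+\frac{1-K^2}{I}\le\E(K_I^2)\le K+\frac{1-K}{I},\qquad \operatorname{Var}(K_I)\le\frac1I.
\label{bounds}
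\end{equation}
Moreover $\E(K_I)\to K$ as $I\to\infty$.
\end{Proposition}

\begin{proof}
Fix a map $g(\cdot)$ and let $b=\|\E(g(\epsilon)\cdot\epsilon)\|$. Taking $g_i=g(\epsilon_i)$ in~\eqref{dual} gives $\E(K_I^2)\ge b^2+(1-b^2)/I$. We let $b$ tend to $K$.

For the upper bound, expanding the squared norm in~\eqref{dual} gives
\[
K_I^2\le\frac1{I^2}\Big(\sum_i\|\epsilon_i\|^2+\sum_{i\ne j}h(\epsilon_i,\epsilon_j)\Big),
\]
with equality if $I=2$. It remains to condition on $\epsilon_1$:
\begin{equation}
\E\,h(\epsilon_1,\epsilon_2)\le K\,\E\|\epsilon_1\|\le K.
\label{pair}
\end{equation}

Replacing $\epsilon_i$ by an independent copy $\epsilon_i'$ changes $K_I$ by at most $\|\epsilon_i-\epsilon'_i\|/I$. The Efron--Stein inequality then bounds the variance.

If $\epsilon$ takes finitely many values, the convergence follows from the law of large numbers for their frequencies. The general case follows by approximation, since $K$ and $\E(K_I)$ are $1$-Lipschitz functions of $\epsilon$ in $L^1$.
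\end{proof}

The lower bound is an equality for the orthogonal group, where $K_I=\frac1I\sum_i\|\epsilon_i\|$. The bound on the variance says that $K_I$ always fluctuates by at most $1/\sqrt I$. We now show that it need not fluctuate around $K$.

\subsection{The Square Root Law with a Gaussian Noise}

\begin{Theorem}
\label{theo:gauss}
Let $\kappa\in(0,1)$, $\eta>0$ and $n\ge2$. There exist a countable group acting isometrically on a separable Hilbert space and a standardized Gaussian noise such that $|K-\kappa|\le\eta$ and, for all $I\le n$,
\[
\E(K_I)\ge\sqrt\kappa-\eta,\qquad \E(K_I^2)\ge\kappa+\frac{1-\kappa}{I}-\eta.
\]
\end{Theorem}

The proof has three ideas:
\begin{itemize}
\item For each possible sample, the group has a free factor which aligns that sample.
\item Each use of a factor multiplies dot products by $\kappa$. For this we use the classical positive definite kernels on trees, as in Haagerup~\cite{haa}.
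\item One factor moves only a few directions. To align the whole distribution, most pairs must be separated by two factors, which costs $\kappa^2$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{theo:gauss}]
\emph{The action.} Let $D$ be a large integer. Consider the countably many nonzero subspaces $V\subset\R^D$ spanned by at most $n$ rational vectors. Let $G_V\subset O(D)$ be generated by the reflections along the nonzero rational vectors of $V$. It fixes $V^\perp$ pointwise. Let $G$ be the free product of all the $G_V$, and let $\rho:G\to O(D)$ be the homomorphism which is the inclusion on each factor.

Every $g\in G$ is a unique reduced word: a product of nontrivial elements of the factors, in which consecutive letters belong to different factors. We write $|g|$ for the number of letters and $V(g)$ for the index of the factor of the last letter, with $V(e)=\{0\}$.

Join each $g\in G$ by an edge to each of its cosets $gG_V$. By uniqueness of reduced words this graph is a tree, in which $g$ and $g'$ are at distance $2|g^{-1}g'|$. If $\pi_g$ is the indicator of the set of edges between $e$ and $g$, then $\|\pi_g-\pi_{g'}\|_{\ell^2}^2=2|g^{-1}g'|$. Thus $\kappa^{|g^{-1}g'|}$ is a Gaussian kernel evaluated at $(\pi_g,\pi_{g'})$, and it is positive definite. So there is a Hilbert space $H$, spanned by unit vectors $\chi_g$, with
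\[
\psh{\chi_g}{\chi_{g'}}=\kappa^{|g^{-1}g'|}.
\]
The group acts isometrically on $M=H\otimes\R^D$ by $g\cdot(\chi_{g'}\otimes x)=\chi_{gg'}\otimes\rho(g)x$. The noise is $\epsilon=\chi_e\otimes\zeta$ with $\zeta\sim\mathcal N(0,\mathrm{Id}/D)$.

\emph{Lower bounds.} Let $I\le n$. Suppose first that $\zeta_1,\dots,\zeta_I$ are rational and nonzero. Let $V$ be their span and let $u\in V$ be a unit vector. Each $\zeta_i$ is sent to $\|\zeta_i\|u$ by the identity or by a reflection along a vector of $V$. This map can be approximated by elements $s_i\in G_V$. Since $|s_i^{-1}s_j|\le1$, we get $\psh{s_i\cdot\epsilon_i}{s_j\cdot\epsilon_j}\ge\kappa\|\zeta_i\|\|\zeta_j\|$ up to an arbitrarily small error. By~\eqref{dual},
\begin{equation}
K_I^2\ge\kappa\Big(\frac1I\sum_i\|\zeta_i\|\Big)^2+\frac{1-\kappa}{I^2}\sum_i\|\zeta_i\|^2.
\label{glow}
\end{equation}
By continuity this holds for all $\zeta_1,\dots,\zeta_I$. As $\E\|\zeta\|\to1$ when $D\to\infty$, both bounds on $K_I$ follow for large $D$. For $I=2$, Inequality~\eqref{glow} reads $h(\epsilon_1,\epsilon_2)\ge\kappa\|\zeta_1\|\|\zeta_2\|$. Hence $K\ge\kappa(\E\|\zeta\|)^2$ by~\eqref{pair}.

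\emph{Upper bound on $K$.} Fix a map $g(\cdot)$. Let $\epsilon'=\chi_e\otimes\zeta'$ be an independent copy of $\epsilon$, and put $g=g(\epsilon)$, $g'=g(\epsilon')$ and $s=g^{-1}g'$. Then
\[
\|\E(g\cdot\epsilon)\|^2=\E\big(\kappa^{|s|}\psh{\zeta}{\rho(s)\zeta'}\big).
\]
If $|s|\ge2$, the integrand is at most $\kappa^2\|\zeta\|\|\zeta'\|$. If $s=e$, it equals $\psh\zeta{\zeta'}$. Otherwise $s\in G_V\setminus\{e\}$ for some $V$. With $p_V$ the orthogonal projection on $V$, we then have
\[
|\psh{\zeta}{\rho(s)\zeta'}|\le|\psh\zeta{\zeta'}|+2\|p_V\zeta\|\|p_V\zeta'\|.
\]
In this last case $V=V(g)$ or $V=V(g')$: if $V(g)\ne V$, the word $gs=g'$ is reduced and ends in $G_V$. So in all cases the integrand is at most
\[
\kappa^2\|\zeta\|\|\zeta'\|+|\psh\zeta{\zeta'}|+2\|\zeta\|\|p_{V(g)}\zeta'\|+2\|\zeta'\|\|p_{V(g')}\zeta\|.
\]
The space $V(g)$ depends only on $\zeta$ and has dimension at most $n$. Hence $\E(\|p_{V(g)}\zeta'\|\mid\zeta)\le\sqrt{n/D}$, and the last term is treated symmetrically. Also $\E|\psh\zeta{\zeta'}|\le D^{-1/2}$. By~\eqref{dual},
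\[
K^2\le\kappa^2+5\sqrt{n/D}.
\]
We conclude by taking $D$ large.
\end{proof}

\subsection{Consequences of Theorem~\ref{theo:gauss}}

Take $n=I$ and $\kappa=\eta=I^{-3/4}$. We obtain a sequence of models with $K\le2I^{-3/4}\ll I^{-1/2}$, whereas $\E(K_I)\ge(1-o(1))I^{-3/8}\gg I^{-1/2}$. Thus the condition $K\ll1/\sqrt I$ does not allow one to neglect the effect of the registration. Here the model depends on $I$, but there is also a consequence for a fixed model.

\begin{Corollary}
\label{cor:slow}
For every sequence $\delta_I\to0$, there exist an isometric action on a separable Hilbert space and a standardized Gaussian noise such that $\E(K_I)\ge K+\delta_I$ for all large $I$.
\end{Corollary}

\begin{proof}
Choose $2\le n_1<n_2<\cdots$ such that $\delta_I\le2^{-k-1}/20$ for $I>n_k$. Apply Theorem~\ref{theo:gauss} with $\kappa=1/4$, $\eta=1/20$ and $n=n_k$. We get models $(M_k,G_k,\epsilon^{(k)})$ with $K^{(k)}\le0.3$, and $\E(K_I^{(k)})\ge0.45$ for $I\le n_k$.

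Let $\prod_kG_k$ act on $\bigoplus_kM_k$, and let $\epsilon=(2^{-k/2}\epsilon^{(k)})_{k\ge1}$ with independent components. The function $h$ is the sum of those of the components, so
\[
K^2=\sum_k2^{-k}(K^{(k)})^2,\qquad K_I^2=\sum_k2^{-k}(K_I^{(k)})^2.
\]
By convexity of the norm, $(\E K_I)^2\ge\sum_k2^{-k}(\E K_I^{(k)})^2$. In this sum $\E K_I^{(k)}\ge K^{(k)}$ for every $k$. If $n_k<I\le n_{k+1}$, the term of index $k+1$ gives $(\E K_I)^2-K^2\ge2^{-k-1}/10$. We divide by $\E K_I+K\le2$.
\end{proof}

Take $t_0=0$ and $\delta_I\gg I^{-1/2}$. Since $\operatorname{Var}(K_I)\le1/I$, we get $\sqrt I(K_I-K)\to\infty$ in probability. Minimizers of $F_I$ and $F$, when they exist, have norms $\sigma K_I$ and $\sigma K$. Their distance in the quotient is therefore at least $\sigma(K_I-K)$, and no central limit theorem at rate $\sqrt I$ holds.

One can also take the components from Theorem~\ref{theo:finite} below. Then the group is compact and abelian, and the noise has norm one. In that version the minimizers do exist, because $F$ and $F_I$ split as sums over finite dimensional components.

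\section{The Empirical Bias with a Finite Group}
\label{sec:fin}

\subsection{The Square Root Law in a Dimension Proportional to the Sample Size}

The previous construction uses a separate factor for each sample. We now show that a much smaller group is enough.

\begin{Theorem}
\label{theo:finite}
For $\kappa\in(0,1)$ and $\eta>0$ there is a constant $C=C(\kappa,\eta)$ with the following property. For every $n\ge1$ there exist an abelian group $G$ of order at most $e^{Cn}$, acting on $\R^N$ by permutations of the coordinates with $N\le Cn$, and a standardized noise such that:
\begin{enumerate}
\item $\|\epsilon\|=1$, the law of $\epsilon$ is $G$-invariant, and one element of $G$ sends every point of its support to its opposite;
\item $\kappa\le K\le\kappa+\eta$;
\item for every $I\le n$ and for \emph{every} sample, $K_I^2\ge\kappa+(1-\kappa)/I$.
\end{enumerate}
\end{Theorem}

For instance, take $\eta=\kappa$ and any template with $\|t_0\|\le\sigma\kappa$. Then $CB\le4\sigma\kappa$, whereas every sample of size at most $n$ gives $EB\ge\sigma(\sqrt\kappa-2\kappa)$.

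The plan of the proof is as follows:
\begin{itemize}
\item The orbits in the support of the noise are indexed by points $x$ of an algebraic curve over a finite field. We fix a function $\varphi$ on this curve.
\item A set of orbits can be aligned when a function of low degree agrees with $\varphi$ on this set. By interpolation, this is true for any $n$ orbits.
\item Aligning many more orbits would force a nonzero function to have too many zeros.
\end{itemize}
The group is built from an algebraic geometry code in the sense of Goppa (see~\cite{sti}). We use curves of large genus so that the field does not depend on $n$.

\subsection{Proof of Theorem~\ref{theo:finite}}

\subsubsection{Functions on a Curve}

We use the following published results.
\begin{itemize}
\item (Garcia and Stichtenoth~\cite{gar}.) If $r$ is a prime power, $q=r^2$ and $k\ge1$, there is a function field with full constant field $\F_q$, with genus at most $r^k$, and with at least $(r-1)r^k+1$ rational places.
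\item (See~\cite[Chapter 1]{sti}.) For a divisor $\mathcal D$, let $\Lc(\mathcal D)$ be the space of the functions $f$ with $\operatorname{div}f\ge-\mathcal D$, together with $0$. If $\deg\mathcal D$ is at least twice the genus, then $\dim\Lc(\mathcal D)=\deg\mathcal D+1-\text{genus}$ (Riemann--Roch). If $\mathcal D\ge0$, a nonzero function of $\Lc(\mathcal D)$ has at most $\deg\mathcal D$ zeros, counted with multiplicity.
\end{itemize}

Fix a power of two $r$ such that $(168/(r-1))^{1/6}\le\eta^2$, and put $q=r^2$. Increasing $n$ by a factor at most $r$, we may assume $n=r^k$ with $k\ge1$. In the function field above, choose a rational place $\infty$ and two disjoint sets $X$ and $J$ of other rational places, with
\[
|X|=|J|=\nu:=(r-1)n/2 .
\]
The genus is at most $n$, so the Riemann--Roch theorem provides:
\begin{enumerate}
\item[(a)] for each $x\in X$, a function $w_x\in\Lc(2n\infty+x)$ with a pole at $x$;
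\item[(b)] a function $\varphi\in\Lc(7n\infty)$ with a pole of order exactly $7n$ at $\infty$;
\item[(c)] for each $S\subset X$ with $|S|\le n$, a function $\lambda\in\Lc(3n\infty)$ equal to $\varphi$ on $S$.
\end{enumerate}
For (c), note that the kernel $\Lc(3n\infty-\sum_{x\in S}x)$ of the evaluation on $S$ has codimension $|S|$.

\subsubsection{The Group and the Noise}

Let $W$ be the additive group of the maps $\omega:\F_q\to\F_q$, which we call words. Let $d_H$ be the Hamming distance on $W$, and let $\delta_a$ be the indicator of $a\in\F_q$. We put
\[
\alpha(\omega)=\sum_a\omega(a),\qquad\beta(\omega)=\sum_aa\,\omega(a).
\]
The linear map $(\alpha,\beta):W\to\F_q^2$ is onto. For $z=(z_j)_{j\in J}\in W^J$, we say that $z\in C_x$ if there is $p\in\Lc(5n\infty)$ such that
\begin{equation}
\alpha(z_j)=w_x(j),\qquad\beta(z_j)=\varphi(x)w_x(j)+p(j)\qquad\text{for all }j\in J.
\label{coset}
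\end{equation}
The same conditions with $w_x$ replaced by $0$ define a subgroup $G_0$ of $W^J$. Each $C_x$ is a coset of $G_0$.

Let $M$ be the Euclidean space of real functions on $J\times W\times\{\pm1\}$. An element $(z,s')$ of $G=G_0\times\{\pm1\}$ permutes the coordinates by $(j,\omega,s)\mapsto(j,\omega+z_j,ss')$. We have $N=2\nu q^q$ and $|G|\le2q^{q\nu}$. This gives the announced sizes.

Define $u:\F_q\to\R$ by $u(0)=\sqrt{1-\kappa}+u_0$ and $u(b)=u_0$ for $b\ne0$, where $u_0>0$ is chosen so that $\|u\|=1$. Two distinct translates of $u$ are at squared distance $2(1-\kappa)$, so their dot product is $\kappa$. For $z\in W^J$, define $y(z)\in M$ by
\[
y(z)(j,\omega,s)=\frac{s}{\sqrt{2\nu}}\prod_{a\in\F_q}u\big(\omega(a)-z_j(a)\big).
\]
Then $(z,s)\cdot y(z')=s\,y(z+z')$, and
\begin{equation}
\psh{y(z)}{y(z')}=\frac1\nu\sum_{j\in J}\kappa^{d_H(z_j,z'_j)}.
\label{gram}
\end{equation}
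The set $O_x=\{\pm y(z):z\in C_x\}$ is an orbit of $G$. To draw $\epsilon$, we draw $x$ uniformly in $X$, and then a uniform point of $O_x$. Item 1 of the theorem holds.

\subsubsection{Every Sample Can Be Aligned}

Let $\epsilon_i\in O_{x_i}$ for $i\le I\le n$. Take the function $\lambda$ given by (c) for $S=\{x_1,\dots,x_I\}$. For $x\in S$, define $z^x\in W^J$ by
\[
z^x_j=w_x(j)\,\delta_{\lambda(j)}.
\]
The function $p=(\lambda-\varphi(x))w_x$ belongs to $\Lc(5n\infty)$, because its first factor vanishes at $x$. With this $p$, Conditions~\eqref{coset} hold. So $z^x\in C_x$, and some $g_i\in G$ sends $\epsilon_i$ to $y(z^{x_i})$.

For each $j$, the words $z^x_j$, $x\in S$, differ at most in the coordinate $\lambda(j)$. By~\eqref{gram}, all the dot products $\psh{g_i\cdot\epsilon_i}{g_{i'}\cdot\epsilon_{i'}}$ are at least $\kappa$. With~\eqref{dual}, this proves item 3. Since $n\ge2$, it also gives $h(\epsilon_1,\epsilon_2)\ge\kappa$. Hence $K\ge\kappa$ by~\eqref{pair}.

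\subsubsection{The Whole Distribution Cannot Be Aligned}

We say that two words are \emph{close} if their Hamming distance is at most $1$. We say that three words are \emph{collinear} if they all agree outside one coordinate. In both definitions the words may be equal.

\begin{Lemma}
\label{lem:ham}
Let $\omega_1,\omega_2,\dots$ be independent random words with the same law. Then
\[
\P(\omega_1,\omega_2\text{ are close})^6\le4\,\P(\omega_1,\omega_2,\omega_3\text{ are collinear}).
\]
\end{Lemma}

\begin{proof}
Let $\theta$ be the probability that two words are close. By Jensen's inequality, $\omega_1$ and $\omega_2$ are both close to $\omega_3$ with probability at least $\theta^2$. By Jensen's inequality again, they are both close to each of $\omega_3,\omega_4,\omega_5$ with probability at least $\theta^6$.

On this event $d_H(\omega_1,\omega_2)\le2$. If $\omega_1$ and $\omega_2$ are close, then $\omega_1,\omega_2,\omega_3$ are pairwise close, hence collinear. Otherwise exactly two words are close to both $\omega_1$ and $\omega_2$. Then two of $\omega_3,\omega_4,\omega_5$ are equal, and they form a collinear triple with $\omega_1$. So one of four given triples is collinear.
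\end{proof}

\begin{Lemma}
\label{lem:alg}
Choose any $z^x\in C_x$ for each $x\in X$. Let $x,x',x''\in X$ and $j\in J$ be independent and uniform. Then $z_j^x,z_j^{x'},z_j^{x''}$ are collinear with probability at most $42/(r-1)$.
\end{Lemma}

\begin{proof}
Let $p_x$ be a function associated with $z^x$ in~\eqref{coset}, and put $b_x=\varphi(x)w_x+p_x\in\Lc(5n\infty+x)$. For distinct $x,x',x''$, consider
\begin{align*}
\Psi&=(b_x-b_{x'})-\varphi\,(w_x-w_{x'})\ \in\Lc(9n\infty+x+x'),\\
\Delta&=(b_x-b_{x'})(w_x-w_{x''})-(b_x-b_{x''})(w_x-w_{x'})\ \in\Lc(7n\infty+2x+x'+x'').
\end{align*}

First, $\Psi\ne0$. Indeed $w_x-w_{x'}$ is nonzero, since it has a pole at $x$. If it vanishes at $\infty$, it belongs to $\Lc(x+x')$, so the order of this zero is at most $2$. Hence $\varphi\,(w_x-w_{x'})$ has a pole of order at least $7n-2>5n$ at $\infty$, which $b_x-b_{x'}$ cannot cancel. Thus $\Psi$ has at most $9n+2$ zeros. Note that $\Psi$ does not depend on $x''$.

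Second, if $\Psi(x'')\ne0$ then $\Delta\ne0$. Indeed, up to a function which is regular at $x''$, the function $\Delta$ equals
\[
-w_{x''}\big[(b_x-b_{x'})-\varphi(x'')(w_x-w_{x'})\big].
\]
The bracket takes the value $\Psi(x'')$ at $x''$, so $\Delta$ has a pole there. In this case $\Delta$ has at most $7n+4$ zeros.

Third, collinearity implies $\Delta(j)=0$. Indeed we can then write $z^x_j-z_j^{x'}=c'\delta_a$ and $z^x_j-z_j^{x''}=c''\delta_a$ with the same $a$. Applying $\alpha$ and $\beta$ to these equalities gives $\Delta(j)=ac'c''-ac''c'=0$.

Finally, $x,x',x''$ fail to be distinct with probability at most $3/\nu$. As $n\ge2$, the probability of collinearity is at most
\[
\frac{3+(9n+2)+(7n+4)}{\nu}\le\frac{21n}{\nu}=\frac{42}{r-1}.\qedhere
\]
\end{proof}

We can now bound $K$. Given a unit vector $v$, choose in each orbit $O_x$ a point $s_xy(z^x)$ which maximizes the dot product with $v$. Then
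\[
\E\,h(v,\epsilon)\le\Big\|\frac1\nu\sum_xs_xy(z^x)\Big\|.
\]
The dot products~\eqref{gram} are positive. With $x,x',j$ independent and uniform, the square of the right side is therefore at most
\[
\E\Big(\kappa^{d_H(z_j^x,z_j^{x'})}\Big)\le\kappa^2+\P(z_j^x,z_j^{x'}\text{ are close}).
\]
We apply Lemma~\ref{lem:ham} for each $j$, then the concavity of $t\mapsto t^{1/6}$, then Lemma~\ref{lem:alg}. This bounds the last probability by $(168/(r-1))^{1/6}\le\eta^2$. Hence $K\le\kappa+\eta$, and Theorem~\ref{theo:finite} is proved.\qed

\subsection{An Upper Bound for All Finite Groups}

The next theorem shows that, when $\kappa+\eta<\sqrt\kappa$, the order of the group in Theorem~\ref{theo:finite} must grow exponentially with $n$.

\begin{Theorem}
\label{theo:upper}
Let $G$ be a finite group acting isometrically, and let $\epsilon$ be a standardized noise with $\mu=\E(\|\epsilon\|^4)^{1/4}<\infty$. For all $\eta\in(0,1]$ and $I\ge1$,
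\[
\E(K_I)\le(1+\eta)K+C_0\,\eta^{-3/2}\mu\sqrt{\frac{\log(2|G|)}{I}},
\]
where $C_0$ is a universal constant.
\end{Theorem}

We apply to each level set of $h$ the Gaussian smoothing used in PAC-Bayesian margin bounds~\cite{lan,mca}. The amount of smoothing depends on the level, so that the errors can be integrated without a logarithmic loss.

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
\emph{Reductions.} As $G$ is finite, $M$ has increasing finite dimensional invariant subspaces with dense union. Projecting the noise on one of them does not increase $K$ or the moments of $\|\epsilon\|$. The corresponding values of $\E(K_I)$ converge by dominated convergence. So it is enough to treat a finite dimensional $M$, using only upper bounds on $K$ and on these moments.

Let $\Pi y=|G|^{-1}\sum_gg\cdot y$ be the orthogonal projection on the fixed points. Then
\[
h(v,y)=\psh v{\Pi y}+f(v,y),\qquad f(v,y)=h(v,y-\Pi y).
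\]
We have $f\ge0$, because $f$ is the maximum of numbers with zero average. We write $P$ for the expectation in $y=\epsilon$, and $P_I$ for the average over $y=\epsilon_1,\dots,\epsilon_I$. Below, $v$ ranges over the unit sphere. Then $Pf(v,\cdot)\le K$ and
\begin{equation}
\E(K_I)\le I^{-1/2}+\E\sup_vP_If(v,\cdot).
\label{red}
\end{equation}

\emph{One level.} Put $\gamma=\eta/5$ and $\ell=\log(2|G|)$. Fix $c,\tau>0$, and let $\xi$ be an independent standard Gaussian vector of $M$. Define
\[
\psi(w,y)=\mathbf 1\{f(w,y)>(1-\gamma)c\},\qquad\bar\psi(v,y)=\E_\xi\,\psi(v+\tau\xi,y).
\]
We have $|f(v+\tau\xi,y)-f(v,y)|\le\tau\max_g|\psh\xi{g\cdot(y-\Pi y)}|$. The fourth moment of this maximum of $|G|$ Gaussian variables is at most $C_1\ell^2\|y\|^4$, with $C_1$ universal. So the difference exceeds $\gamma c$ with probability at most $R(y)=C_1\tau^4\ell^2\|y\|^4/(\gamma c)^4$. It follows that
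\begin{equation}
\mathbf 1\{f(v,y)>c\}-R(y)\le\bar\psi(v,y)\le\mathbf 1\{f(v,y)>(1-2\gamma)c\}+R(y).
\label{sand}
\end{equation}

Let $T(w)=\gamma I\big(P_I\psi(w,\cdot)-(1+\gamma)P\psi(w,\cdot)\big)$. As $\psi\in\{0,1\}$ and $e^\gamma-1\le\gamma(1+\gamma)$, we have $\E\,e^{T(w)}\le1$ for each $w$. The relative entropy of the law of $v+\tau\xi$ with respect to that of $\tau\xi$ is $1/(2\tau^2)$. The Donsker--Varadhan inequality gives, for every sample and every $v$,
\[
\E_\xi T(v+\tau\xi)\le\frac1{2\tau^2}+\log\E_\xi\,e^{T(\tau\xi)}.
\]
The last term does not depend on $v$, and its expectation is nonpositive by Jensen's inequality. Define
\[
U(c)=\E\sup_v\Big[P_I\big(f(v,\cdot)>c\big)-(1+\gamma)P\big(f(v,\cdot)>(1-2\gamma)c\big)\Big].
\]
Using~\eqref{sand}, we obtain
\[
U(c)\le\frac1{2\gamma\tau^2I}+\frac{3C_1\tau^4\ell^2\mu^4}{\gamma^4c^4}.
\]

\emph{Integration.} Choose $\tau^6=\gamma^3c^4/(I\ell^2\mu^4)$, and put $c_0=\gamma^{-3/2}\mu\sqrt{\ell/I}$. The last bound becomes $U(c)\le C_2(c_0/c)^{4/3}$ with $C_2=\frac12+3C_1$. We also have $U(c)\le1$. Since $f\ge0$,
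\[
\E\sup_v\Big[P_If(v,\cdot)-\frac{1+\gamma}{1-2\gamma}Pf(v,\cdot)\Big]\le\int_0^\infty U(c)\,dc\le(1+3C_2)c_0.
\]
Finally $(1+\gamma)/(1-2\gamma)\le1+\eta$. We conclude with~\eqref{red} and $\mu\ge1$.
\end{proof}

\subsection{The Exact Order of the Worst Case}

\begin{Theorem}
\label{theo:sharp}
Fix $A>1$. There exist $c_A,C_A>0$ such that, for all integers $L\ge2$ and $I\ge1$,
\[
c_A\min\Big\{1,\sqrt{\tfrac{\log L}{I}}\Big\}\le\sup\big(\E(K_I)-AK\big)\le C_A\min\Big\{1,\sqrt{\tfrac{\log L}{I}}\Big\}.
\]
The supremum is over the isometric actions of groups of order at most $L$ and the standardized noises with $\E(\|\epsilon\|^4)\le3$. The lower bound already holds for abelian groups permuting coordinates and noises of norm one.
\end{Theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{theo:upper} and $\E(K_I)\le1$. For the lower bound, let $\kappa=1/(32A^2)$, and let $C=C(\kappa,\kappa)$ be given by Theorem~\ref{theo:finite}.

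If $\log L<C$, take the trivial group on $\R$ and a uniform sign as noise. Then $K=0$, and Khintchine's inequality gives $\E(K_I)\ge(3I)^{-1/2}\ge\sqrt{\log L/(3CI)}$.

Otherwise, put $n=\lfloor\log L/C\rfloor$ and $B=\lceil I/n\rceil$. Take the model of Theorem~\ref{theo:finite}, and let its group act diagonally on the sum of $B$ orthogonal copies of $\R^N$. The new noise is the old one, placed in a copy chosen uniformly and independently. For a unit vector $v=(v_1,\dots,v_B)$ we have $\E\,h(v,\epsilon)\le\frac1B\sum_b2\kappa\|v_b\|$. Hence $K\le2\kappa/\sqrt B$.

Split the sample into packets of at most $n$ noise vectors, each packet lying in one copy. At most $B+I/n\le2B$ packets are needed. By item 3 of Theorem~\ref{theo:finite}, a packet of size $k$ can be registered so that its sum has squared norm at least $\kappa k^2$. By item 1, we can then change the sign of each packet separately. Averaging over independent signs shows that, for some choice, the total sum has squared norm at least
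\[
\kappa\sum_{\text{packets}}k^2\ge\frac{\kappa I^2}{2B}.
\]
Therefore, for every sample,
\[
K_I-AK\ge\frac{\sqrt{\kappa/2}-2A\kappa}{\sqrt B}=\frac1{16A\sqrt B}.
\]
It remains to note that $B\le2\max\{1,I/n\}$ and $n\ge\log L/(2C)$.
\end{proof}

\subsection{Example of a Noise for Which the Size of the Group Plays No Role}

The noise of Theorem~\ref{theo:gauss} is Gaussian, but it is supported on a subspace which the group does not preserve. The noise of Theorem~\ref{theo:finite} is invariant, but it is not Gaussian. For white Gaussian noise, a standard net argument confirms the order suggested in~\cite{dev2}.

\begin{Proposition}
Let $G$ act isometrically on $\R^N$, and let $\epsilon\sim\mathcal N(0,\mathrm{Id}/N)$. For every $\delta\in(0,1)$,
\[
(1-\delta)\,\E(K_I)\le K+\sqrt{2\log(3/\delta)/I}.
\]
\end{Proposition}

\begin{proof}
Let $\Theta(v)=\frac1I\sum_ih(v,\epsilon_i)$, and take a $\delta$-net of the unit sphere with at most $(3/\delta)^N$ points. By sublinearity, the maximum of $\Theta$ on the net is at least $(1-\delta)K_I$. For a unit vector $v$, the variable $\Theta(v)$ has mean at most $K$, and it is an $(NI)^{-1/2}$-Lipschitz function of $NI$ standard Gaussian variables. Gaussian concentration bounds the expected maximum on the net by $K+\sqrt{2N\log(3/\delta)/(NI)}$.
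\end{proof}

\section{Conclusions and Discussion}

The formula $CB\approx\sigma K$ of~\cite{dev2} does not extend to finite samples with an error of order $\sigma/\sqrt I$. Without information on the group or on the noise, the best possible bound on $\E(K_I^2)$ is $K+(1-K)/I$.

For a finite group, $K>0$ and a bounded fourth moment, a sample size of order $\log(2|G|)/K^2$ is enough for $\E(K_I)$ to be within a fixed factor of $K$, and the dependence on $\log|G|$ cannot be reduced. For time translations of $\R^N$, the extra factor is only $\log N$. Our upper bounds also apply to every output of the max-max algorithm studied in~\cite{dev2}, since an average of registered data has norm at most $\sigma K_I+\|t_0\|$. Our lower bounds concern the global minimizers of the empirical variance.

Several questions remain. Our actions are built for the purpose, and the constant $C(\kappa,\eta)$ is very large. We do not know whether the square root law occurs at practical sizes for the groups used in computational anatomy. The lower bound of Theorem~\ref{theo:sharp} also holds for $A=1$, but we have proved the matching upper bound only for $A>1$. Finally, we have not determined the worst case as a joint function of $K$, $|G|$ and $I$.

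\end{document}
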